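\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\OM}{\mathcal{O}_M}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\EP}{\mathbf{E}_P}
\newcommand{\half}{\tfrac12}

\title{Manifolds of Differentiable Densities\\ with Unbounded Logarithms}
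\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We extend Newton's manifolds of $C_b^k$ densities to densities that have no positive lower
bound. On $\R^d$, the new statistical manifold consists of all probability densities whose
logarithms have polynomially bounded derivatives of every order, and which decay at least
at some stretched-exponential rate. It has a global chart, contains every non-degenerate
Gaussian measure, and carries the Fisher-Rao metric and all of Amari's $\alpha$-covariant
derivatives on its tangent bundle. Likelihood functions, the $\alpha$-divergences with
$|\alpha|\le1$, marginalisation, conditioning and convolution are smooth in the sense of
Kriegl and Michor. The decay condition is necessary if logarithms of this type are to be
preserved under noisy observations. For almost every observation path, the nonlinear filter
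of an elliptic diffusion in independent white noise acts on the manifold by smooth maps.
This requires coefficients with polynomially bounded derivatives, polynomially controlled
ellipticity, a sub-quadratic diffusion matrix and a one-sided linear bound on the drift;
the sensor may be any polynomial. The mixture and exponential representations are no longer
charts, and we identify the obstruction.
\end{abstract}

\section{Introduction} \label{se:intro}

{\em Information geometry} equips a family of probability measures with a Riemannian metric,
due to Fisher and Rao, and with the covariant derivatives $(\nabla^\alpha,\alpha\in\R)$ of
Chentsov and Amari \cite{amar,ajls}. On a regular parametric family, these objects are
obtained by differentiating a statistical divergence and inverting the Fisher matrix. On a
non-parametric family, a differentiable structure has to be chosen first. The metric is then
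only weakly non-degenerate, and the existence of the covariant derivatives depends on the
choice made.

Pistone and Sempi \cite{pise} use exponential Orlicz spaces as models. The
$\alpha$-derivatives of their manifold are constructed in \cite{gipi} but, for $\alpha\neq1$,
act on bundles other than the tangent bundle. Newton's ``balanced'' chart, which is the sum
of a density and its logarithm, allows Lebesgue spaces to be used instead
\cite{newt12,newt16}. Sobolev versions of the two constructions, designed for the study of
evolution equations, appear in \cite{lopi} and \cite{newt19}. All of these are Banach
manifolds whose tangent vectors can have unbounded scores.

Our starting point is \cite{newt18}. There, Newton constructs manifolds whose members have
log-densities of class $C_b^k$, $0\le k\le\infty$, with respect to a reference probability
measure. Likelihood functions are continuous, and every $\nabla^\alpha$ is defined on the
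tangent bundle. However, the densities are bounded away from zero and infinity. On $\R^d$,
no two distinct Gaussian measures lie on the same manifold, whatever the reference measure.
For this reason the applications proposed in \cite{newt18}, which are to nonlinear filtering,
involve signals confined to bounded domains. The construction of more inclusive manifolds is
raised there as a direction for further work.

We give such a construction. It depends on a {\em weight} $w\ge1$, defined on an open subset
of a Banach space, and reduces to that of \cite{newt18} when $w\equiv1$. The main example is
as follows. Let $\OM$ be Schwartz's algebra of smooth functions on $\R^d$, each of whose
derivatives (including that of order zero) is bounded by a polynomial \cite{schw}. Let $N_d$
be the set of all probability measures with Lebesgue densities $p$ such that
\begin{equation}
\log p\in\OM\quad\text{and}\quad p(x)\le C\exp(-|x|^\gamma)\ \text{ for some }C,\gamma>0.
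\label{eq:Nd}
\end{equation}
The constants may depend on $p$, and no reference probability measure is involved. The set
$N_d$ contains all non-degenerate Gaussian measures and their finite mixtures. We prove the
following, smoothness being understood in the sense of \cite{krmi}.
\begin{enumerate}
\item[(a)] $N_d$ is a manifold, with a global chart onto a closed hyperplane of $\OM$. Its
tangent bundle carries the Fisher-Rao metric and $\nabla^\alpha$ for every $\alpha\in\R$,
with the duality and curvature found in \cite{newt18}. Likelihood functions, and the
$\alpha$-divergences with $|\alpha|\le1$, are smooth (Theorems \ref{th:M} and \ref{th:N},
and Proposition \ref{pr:div}).
\item[(b)] Independent products, changes of variable that belong to $\OM$ together with their
inverses, marginalisation, conditioning and convolution are smooth maps between these
manifolds (Theorem \ref{th:ops}).
\item[(c)] Among classes of measures with $\log p\in\OM$ that contain the standard Gaussian
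measure, $(N_d,d\in\N)$ is the largest that is closed under the first three of these
operations (Theorem \ref{th:max}).
\item[(d)] Consider a diffusion observed in independent white noise, with drift, diffusion
coefficient and sensor in $\OM$. Under the ellipticity and growth conditions (\ref{eq:F}),
which do not involve the sensor, the nonlinear filter maps $N_d$ smoothly into itself for
almost every observation path. The Fokker-Planck equation defines a smooth semiflow on $N_d$
(Theorem \ref{th:filter}).
\end{enumerate}

Some features of \cite{newt18} are lost. $N_d$ is not a Banach or Fr\'echet manifold. Its
mixture and exponential representations are not charts, so that {\em flat} means here that
the curvature vanishes. Proposition \ref{pr:obst} shows that Banach models, and these two
charts, are unavailable as soon as a manifold contains a Gaussian location family, has a
dense space of scores with finite fourth moments, and carries two of the $\nabla^\alpha$.
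The $\alpha$-divergences with $|\alpha|>1$ are also lost, since they are infinite at some
pairs of Gaussian measures.

The first difficulty is that the log-densities in (\ref{eq:Nd}), even without normalisation,
form a set with empty interior in $\OM$. The idea of replacing the logarithm by a deformed
logarithm is taken from \cite{newt12,newt16}; deformations that vary with the sample point
occur in \cite{vica}. The particular deformation (\ref{eq:Fdef}) introduced here converts
the unspecified decay exponent $\gamma$ into the unspecified growth exponent of a member of
$\OM$. A second ingredient is Lemma \ref{le:auto}, which shows that a positive linear map
between our manifolds is smooth as soon as it preserves bounded sets. This reduces the
smoothness of marginalisation and filtering to a priori estimates.

Section \ref{se:model} introduces the model space and the deformed logarithm. Following
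\cite{newt18}, we treat finite measures first, in section \ref{se:M}, and obtain the
probability measures as a submanifold, in section \ref{se:N}. These three sections allow a
general weight and any order of differentiability. Sections \ref{se:smooth} and
\ref{se:filter} specialise to $\R^d$, and prove (b), (c) and (d).

In related work, the Fisher-Rao metric and the $\alpha$-connections are studied for smooth
densities on compact manifolds in \cite{babm,bllm}. An approach to the non-compact case,
through the square root map, is outlined in \cite{maie}. Functions with polynomially bounded
derivatives are used as a test class for the Gaussian Orlicz manifold in \cite{pist}. For
filtering equations with unbounded coefficients, existence, uniqueness and tail bounds are
obtained in \cite{babh}, and well-posedness in weighted Sobolev spaces in \cite{suzy}. What
is needed here is control of every derivative of the {\em logarithm} of the solution.
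Estimates of that kind are known for the transition densities of non-degenerate diffusions
with bounded coefficients \cite{sheu}. Our gradient bound uses Bernstein's method, in the
manner of \cite{hami,sozh}.

\section{The deformed logarithm} \label{se:model}

Fix a non-empty open subset $B$ of a Banach space $\bX$, a Borel measure $\mu$ on $B$ that
charges every non-empty open set, and $k\in\N_0\cup\{\infty\}$. Orders of differentiation
$j\le k$ are always finite. Let $w:B\to[1,\infty)$ be of class $C^k$. We call a family of
functions on $B$, with values in a normed space, {\em moderate} if there is a single $n\in\N$
such that $\|f\|\le nw^n$ for all of its members $f$. We assume that:
\begin{enumerate}
\item[(W1)] the Fr\'echet derivative $w^{(j)}$ is moderate, for each $j\le k$;
\item[(W2)] $\int_B\exp(-w^\gamma)\,d\mu<\infty$, for each $\gamma>0$.
\end{enumerate}
The setting of \cite{newt18} is that in which $w\equiv1$ and $\mu(B)=1$. The weight
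$w(x)=(1+|x|^2)^{1/2}$ can be used with Lebesgue measure on $\R^d$, or with a non-degenerate
Gaussian measure on a separable Hilbert space.

Let $\bG$ be the algebra of those $a\in C^k(B;\R)$ for which $a^{(j)}$ is moderate for each
$0\le j\le k$. Its topology is defined by the seminorms
\[
\sup_{x\in B}\theta(w(x))\|a_x^{(j)}\|,
\]
where $\theta:[1,\infty)\to(0,\infty)$ is continuous and decays faster than every power.

We use the convenient calculus of \cite{krmi}. A map between complete locally convex spaces
is {\em smooth} if it takes smooth curves to smooth curves. Such a map has a smooth
derivative, and the chain rule holds. On Fr\'echet spaces, and in particular on $\R^n$, this
is the usual notion of smoothness. Tangent vectors are velocities of smooth curves.

\begin{lemma} \label{le:calc}
\begin{enumerate}
\item[(i)] $\bG$ is complete. A subset is bounded if and only if, for each $j\le k$, the
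$j$th derivatives of its members form a moderate family.
\item[(ii)] A curve $t\mapsto a_t\in\bG$ is smooth if and only if $t\mapsto a_t(x)$ is smooth
for every $x$, and each $\partial_t^ia_t$, $i\ge0$, belongs to $\bG$ and is bounded there on
compact intervals.
\item[(iii)] Let $f$ be a smooth function on an open set $O\subset\R^l$, and let $a$ range
over a bounded set of $O$-valued members of $\bG^l$. If the family $(\partial^\beta f)(a)$
is moderate for each multi-index $\beta$, including $\beta=0$, then $f(a)$ ranges over a
bounded subset of $\bG$. If a smooth curve $a_t$ satisfies this hypothesis on compact
intervals, then $f(a_t)$ is a smooth curve.
\end{enumerate}
\end{lemma}

\begin{proof}
For a moderate family, the functions $\theta(w)\|f\|$ are uniformly bounded for each $\theta$.
If a family is not moderate, choose members $f_n$ and points $x_n$ with
$\|f_n(x_n)\|>4^nw_n^n$, where $w_n:=w(x_n)$. The function
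$\theta(r):=\sum_n2^{-n}w_n^{-n}\exp(1-r/w_n)$ is admissible, and
$\theta(w_n)\|f_n(x_n)\|>2^n$. This proves the description of bounded sets. A Cauchy net
converges locally uniformly, together with its derivatives. The limit has finite seminorms,
and so belongs to $\bG$ by the same argument. Completeness follows.

The conditions in (ii) are necessary because evaluation at $x$ is continuous and linear.
Conversely, they imply the pointwise identity
\[
\delta^{-2}\big(\partial_t^ia_{t+\delta}-\partial_t^ia_t-\delta\,\partial_t^{i+1}a_t\big)
 =\int_0^1(1-r)\,\partial_t^{i+2}a_{t+r\delta}\,dr.
\]
The left-hand side belongs to $\bG$. Taking $j$th order difference quotients in $x$, and
passing to the limit, we see that it inherits any bound $nw^n$ on the $j$th derivatives of
the integrand. It is therefore bounded in $\bG$ for $0<|\delta|\le1$, and so
$\partial_t^ia_t$ is differentiable in $\bG$, with derivative $\partial_t^{i+1}a_t$.

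The first statement in (iii) follows from Fa\`a di Bruno's formula. It also applies to each
$\partial^\beta f$. Since $\partial_t^if(a_t)$ is a polynomial in the functions
$(\partial^\beta f)(a_t)$ and the $t$-derivatives of $a_t$, the second statement follows
from (ii).
\end{proof}

In particular, multiplication is smooth, and $w^\gamma\in\bG$ for all real $\gamma$. Our
log-densities are the members of
\begin{equation}
\bU:=\{a\in\bG:\ a\le n-w^{1/n}\text{ for some }n\in\N\}. \label{eq:U}
\end{equation}
We say that a subset of $\bU$ is {\em controlled} if it is bounded in $\bG$, and its members
satisfy the inequality in (\ref{eq:U}) with a common $n$. Any bound $a\le C-cw^\gamma$, with
$c,\gamma>0$, implies this inequality for an $n$ depending only on $C$, $c$ and $\gamma$. So
$\bU$ is a convex cone. It coincides with $\bG$ if $w$ is bounded.

For $r>0$ and $z\in\R$, let
\begin{equation}
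F(r,z):=z-1+\exp\frac{(\log r)^2}{\lambda(z)},\quad\text{where }
\lambda(z):=\log\big(e+\log(1+e^{-z})\big). \label{eq:Fdef}
\end{equation}
The function $\lambda$ is decreasing and exceeds $1$, and $1/\lambda$ has bounded derivatives
of all orders. With $z^-:=\max\{-z,0\}$, we have
\begin{equation}
e+z^-\le e^{\lambda(z)}\le4+z^-. \label{eq:lam}
\end{equation}
Since $\partial_zF\ge1$, each $F(r,\cdot)$ is a diffeomorphism of $\R$. Its inverse,
$\Psi(r,\cdot)$, is smooth in both variables. Note that $F(r,z)\ge z$ and $F(1,z)=z$.

\begin{proposition} \label{pr:chart}
The map $a\mapsto F(w,a)$ is a bijection from $\bU$ onto $\bG$, under which controlled sets
correspond to bounded sets. A curve $F(w,a_t)$ is smooth if and only if $a_t$ is smooth in
$\bG$ and controlled on compact intervals. In that case $\partial_zF(w,a_t)$ and its
reciprocal are also smooth curves in $\bG$.
\end{proposition}

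\begin{proof}
Write $L:=\log w$ and $E:=\exp(L^2/\lambda(a))$. Suppose first that $a$ ranges over a moderate
family for which $a\le n-w^{1/n}$. By (\ref{eq:lam}),
$w^{1/n}\le n+a^-\le ne^{\lambda(a)}$. Hence
\[
L\le n(\log n+\lambda(a))\le n^2\lambda(a),\quad\text{and so}\quad E\le w^{n^2}.
\]
Each partial derivative of the exponential term in (\ref{eq:Fdef}) is the product of that term
and a polynomial in $\log r$, $1/r$, $1/\lambda$ and the derivatives of $1/\lambda$. So $F$
and each of its partial derivatives is moderate when evaluated at $(w,a)$. Each partial
derivative of $\Psi$ of positive order, evaluated at $(w,F(w,a))$, is a polynomial in those
of $F$ and in $1/\partial_zF\in(0,1]$. It is therefore moderate too.

Suppose next that $|b|\le nw^n$, and let $a:=\Psi(w,b)$. Then $a\le b\le nw^n$. At points
where $a\le-w$ we have $\lambda(a)\ge L$, so that $E\le w$ and $a=b+1-E\ge-(n+1)w^n$. Thus
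$|a|\le(n+1)w^n$ everywhere. At points where $a>-w$ we have $E=b+1-a\le(n+2)w^n$, that is,
\[
L^2/\lambda(a)\le nL+\log(n+2).
\]
This gives $L\le3n\lambda(a)$ if $L\ge1$, and the same is trivially true if $L<1$. So
$w^{1/(3n)}\le4+a^-$ at these points. It follows that, at every point of $B$, either
$a\le4-w^{1/(3n)}$, or else $w\le4^{3n}$ and $a\le n4^{3n^2}$. In both cases
\[
a\le4+n4^{3n^2}-w^{1/(3n)}.
\]
Thus, as $b$ ranges over a moderate family, $\Psi(w,b)$ ranges over a family of the type
considered in the first paragraph.

All the assertions now follow from Lemma \ref{le:calc}(iii), applied to $F$, $\Psi$,
$\partial_zF$ and $1/\partial_zF$.
\end{proof}

\section{The manifold of finite measures} \label{se:M}

Let $M:=\{e^a\mu:a\in\bU\}$. By (W2), these measures are finite. We denote the continuous
density of $P\in M$ by $p$, and write $\ell(P):=\log p$. According to Proposition
\ref{pr:chart},
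\begin{equation}
\phi:M\to\bG,\qquad\phi(P):=F(w,\ell(P)), \label{eq:phi}
\end{equation}
is a bijection, and we use it as a global chart. A subset of $M$ is called {\em bounded} if
its image under $\phi$ is bounded or, equivalently, if its image under $\ell$ is controlled.
The smooth structure can be described without mention of $F$:
\begin{enumerate}
\item[(C)] a curve $P_t$ in $M$ is smooth if and only if $\ell(P_t)$ is smooth in $\bG$ and
controlled on compact intervals.
\end{enumerate}
When $w\equiv1$ we have $\bG=C_b^k(B;\R)$ and $\phi=\ell$, which is the chart $\phi_1$ of
\cite{newt18}.

The {\em score} of a tangent vector $U\in T_PM$ is
\[
u:=U\ell=U\phi\,/\,\partial_zF(w,\ell(P)).
\]
By the last statement of Proposition \ref{pr:chart}, the map $(P,U)\mapsto(P,u)$ is a smooth
trivialisation of $TM$ onto $M\times\bG$. Thus every member of $\bG$ is a score, whether or
not $\bU$ has interior points. Smooth vector fields $\bfU,\bfV,\bfZ$ correspond to smooth
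maps $\bfu,\bfv,\bfz:M\to\bG$.

If $P_t$ and $f_t$ are smooth curves in $M$ and $\bG$ then, locally in $t$, each
$\partial_t^i(f_tp_t)$ is dominated by an integrable function $Cw^n\exp(-w^{1/n})$. So
$(P,f)\mapsto\int f\,dP$ is smooth and, for any smooth $\mathbf f:M\to\bG$,
\begin{equation}
\bfU\int\mathbf f\,dP=\int(\bfU\mathbf f+\bfu\cdot\mathbf f)\,dP. \label{eq:int}
\end{equation}
In this section and the next, $s:=(1-\alpha)/2$. We define the Fisher-Rao metric and the
$\alpha$-covariant derivative by their usual expressions in terms of scores:
\begin{equation}
\langle U,V\rangle_P:=\int u\cdot v\,dP,\qquad
(\nabla^\alpha_\bfU\bfV)\ell:=\bfU\bfv+s\,\bfu\cdot\bfv. \label{eq:geom}
\end{equation}
The product $PQ$ and power $P^c$ are the measures with densities $pq$ and $p^c$.

\begin{theorem} \label{th:M}
Suppose that (W1) and (W2) hold, and let $\alpha\in\R$.
\begin{enumerate}
\item[(i)] The formulae (\ref{eq:geom}) define a smooth weak Riemannian metric and a smooth
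covariant derivative on $TM$. The latter has zero torsion and curvature, and is dual to
$\nabla^{-\alpha}$. In particular, $\nabla^0$ is the Levi-Civita derivative.
\item[(ii)] The measures $P+Q$, $cP$, $PQ$ and $P^c$ belong to $M$, and depend smoothly on
$P,Q\in M$ and $c>0$. The likelihood $P\mapsto p(x_1)\cdots p(x_n)$ of any finite sample is
smooth.
\item[(iii)] For any $P_0,P_1\in M$, the densities
\[
p_t:=\big((1-t)p_0^s+tp_1^s\big)^{1/s},\quad0<t<1,
\]
(read as $p_0^{1-t}p_1^t$ if $s=0$) define an $\alpha$-geodesic of $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
The metric is smooth because multiplication and integration are smooth. It is positive
definite because $P$ charges open sets. The second expression in (\ref{eq:geom}) is a smooth
map from $M$ to $\bG$, and so it is the score of a smooth vector field. The axioms of a
covariant derivative are immediate. The Lie bracket $[\bfU,\bfV]$ has score
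$\bfU\bfv-\bfV\bfu$, and so the torsion vanishes. The score of
$\nabla_\bfU^\alpha\nabla_\bfV^\alpha\bfZ$ is
\begin{equation}
\bfU\bfV\bfz+s(\bfU\bfv)\cdot\bfz+s(\bfv\cdot\bfU\bfz+\bfu\cdot\bfV\bfz)
 +s^2\bfu\cdot\bfv\cdot\bfz. \label{eq:flat}
\end{equation}
Subtracting the same expression with $\bfU$ and $\bfV$ exchanged, we obtain the score of
$\nabla^\alpha_{[\bfU,\bfV]}\bfZ$. So the curvature vanishes. Replacing $\alpha$ by $-\alpha$
replaces $s$ by $1-s$, and so (\ref{eq:int}) gives
\[
\bfU\langle\bfV,\bfZ\rangle
 =\langle\nabla^\alpha_\bfU\bfV,\bfZ\rangle+\langle\bfV,\nabla^{-\alpha}_\bfU\bfZ\rangle.
\]

The function $\varsigma(z):=\log(1+e^z)$ has linear growth and bounded derivatives. With
$a=\ell(P)$ and $b=\ell(Q)$,
\[
\log(p+q)=a+\varsigma(b-a)\le\log2+\max\{a,b\}.
\]
The statement about sums thus follows from Lemma \ref{le:calc}(iii) and (C). The rest of (ii)
follows directly from (C).

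In (iii), $a_t:=\log p_t$ satisfies $a_t\le\max\{a_0,a_1\}$. It is affine in $t$ if $s=0$.
Otherwise
\[
a_t=a_0+s^{-1}\log(1-t)+s^{-1}\varsigma\Big(s(a_1-a_0)+\log\frac{t}{1-t}\Big).
\]
So (C) applies on $(0,1)$. The geodesic equation, $\ddot a_t+s\dot a_t^2=0$, holds because
$p_t^s$ (or $a_t$, if $s=0$) is affine in $t$.
\end{proof}

\begin{remark}
The curve in (iii) need not be differentiable in $M$ at its end points. For $s\neq0$ its
initial score would be $((p_1/p_0)^s-1)/s$, which need not be moderate.
\end{remark}

\subsection{The $\alpha$-divergences}

For finite measures, these are given by
\begin{align*}
\cd_\alpha(P\,|\,Q)&=\frac1{s(1-s)}\int\big(sp+(1-s)q-p^sq^{1-s}\big)\,d\mu,
 \quad\alpha\neq\pm1,\\
\cd_{-1}(P\,|\,Q)&=\cd_1(Q\,|\,P)=\int\big(q-p+p\log(p/q)\big)\,d\mu.
\end{align*}
(See \cite{amar}.) In the next statement, a subscript indicates the argument on which a
vector field acts.

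\begin{proposition} \label{pr:div}
Suppose that $|\alpha|\le1$, or that $w$ is bounded. Then $\cd_\alpha$ is smooth on
$M\times M$ and, on the diagonal,
\[
-\bfV_1\bfZ_2\cd_\alpha=\langle\bfV,\bfZ\rangle\quad\text{and}\quad
-\bfU_1\bfV_1\bfZ_2\cd_\alpha=\langle\nabla^\alpha_\bfU\bfV,\bfZ\rangle.
\]
\end{proposition}

\begin{proof}
Under either hypothesis, (C) shows that $(P,Q)\mapsto p^sq^{1-s}\mu$ is a smooth map into
$M$. The total mass is smooth, as is $\int(\ell(P)-\ell(Q))\,dP$. So $\cd_\alpha$ is smooth.
In all cases, (\ref{eq:int}) gives
\[
-\bfV_1\bfZ_2\cd_\alpha(P\,|\,Q)=\int\bfv(P)\,\bfz(Q)\,p^sq^{1-s}\,d\mu.
\]
Applying $\bfU_1$ replaces $\bfv$ by $\bfU\bfv+s\,\bfu\cdot\bfv$. It remains to set $Q=P$.
\end{proof}

\section{The manifold of probability measures} \label{se:N}

Let $N$ comprise the members of $M$ with total mass one, and let $\EP$ denote expectation
under $P\in N$. Fix $x_0\in B$, and let $\bG_0:=\{b\in\bG:b(x_0)=0\}$.

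\begin{theorem} \label{th:N}
Suppose that (W1) and (W2) hold.
\begin{enumerate}
\item[(i)] The map $\Theta(P):=\big(\phi(P)-\phi(P)(x_0),\,\log P(B)\big)$ is a diffeomorphism
from $M$ onto $\bG_0\times\R$. Thus $N$ is an embedded submanifold of $M$, with a global chart
onto $\bG_0$. The scores of $T_PN$ are those $u\in\bG$ for which $\EP u=0$.
\item[(ii)] For every $\alpha\in\R$, orthogonal projection of $\nabla^\alpha$ defines a smooth
torsion-free covariant derivative on $TN$, given by
\begin{equation}
(\nabla^\alpha_\bfU\bfV)\ell=\bfU\bfv+\tfrac{1-\alpha}2\,\bfu\cdot\bfv
 +\tfrac{1+\alpha}2\langle\bfU,\bfV\rangle. \label{eq:Ncov}
\end{equation}
It is dual to $\nabla^{-\alpha}$ in the Fisher-Rao metric, and its curvature is
\begin{equation}
R^\alpha(U,V)Z=\tfrac{1-\alpha^2}4\big(\langle V,Z\rangle_PU-\langle U,Z\rangle_PV\big).
\label{eq:curv}
\end{equation}
\end{enumerate}
\end{theorem}

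\begin{proof}
Let $m(b):=\int\exp\Psi(w,b)\,d\mu$ be the total mass of $\phi^{-1}(b)$. It is smooth on $\bG$.
For fixed $b$, the function $\R\ni c\mapsto m(b+c)$ has a strictly positive derivative. It
tends to $0$ as $c\to-\infty$, by dominated convergence, and to $\infty$ as $c\to\infty$, by
monotone convergence. So $\Theta$ is a smooth bijection. Given a smooth curve $(b_t,r_t)$ in
$\bG_0\times\R$, the implicit function theorem in the two variables $(t,c)$ shows that the
solution $c_t$ of $m(b_t+c)=e^{r_t}$ is smooth. So $\Theta^{-1}$ is smooth. The description
of $T_PN$ follows from (\ref{eq:int}).

In terms of scores, the orthogonal projection onto $T_PN$ is the smooth map $u\mapsto u-\EP u$.
Differentiating the identity $\EP\bfv=0$, we obtain $\EP\bfU\bfv=-\langle\bfU,\bfV\rangle$,
and (\ref{eq:Ncov}) follows. Projection preserves duality and the absence of torsion.

For smooth $\bfz:N\to\bG$, let $\tilde\nabla_\bfU\bfz:=\bfU\bfz+s\,\bfu\cdot\bfz$. This
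operator has zero curvature, by (\ref{eq:flat}). If $\bfZ$ is tangent to $N$, then
$\tilde\nabla_\bfV\bfz=(\nabla^\alpha_\bfV\bfZ)\ell-(1-s)\langle\bfV,\bfZ\rangle$. Hence,
modulo functions that are constant on $B$,
\[
\tilde\nabla_\bfU\tilde\nabla_\bfV\bfz
 \equiv(\nabla^\alpha_\bfU\nabla^\alpha_\bfV\bfZ)\ell-s(1-s)\langle\bfV,\bfZ\rangle\bfu,
\qquad
\tilde\nabla_{[\bfU,\bfV]}\bfz\equiv(\nabla^\alpha_{[\bfU,\bfV]}\bfZ)\ell.
\]
Since $s(1-s)=(1-\alpha^2)/4$, the scores of the two sides of (\ref{eq:curv}) differ by a
constant. Both have mean zero, and so they are equal.
\end{proof}

By Theorem \ref{th:M}(ii), the normalisation $\nu(P):=P/P(B)$ is a smooth map from $M$ to $N$.
So is Bayes' formula, $P\mapsto\nu(e^gP)$, for any log-likelihood $g\in\bG$ that is bounded
above.

We now explain why the Banach models and affine charts of \cite{newt18} have been given up.
Suppose that some statistical manifold carries $\nabla^\alpha$ and $\nabla^\beta$ on its
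tangent bundle, where $\alpha\neq\beta$. A multiple of their difference then represents the
Amari-Chentsov tensor. So the space $E$ of scores at a point $P$ has the following property:
\begin{equation}
\text{for all $u,v\in E$ there is a $g\in E$ with }\ \EP gz=\EP uvz\ \text{ for all }z\in E.
\label{eq:rep}
\end{equation}
For finite sample spaces, the connection between such properties and algebras of functions is
studied in \cite{naga}. Part (i) below is the classical boundedness argument for Banach
algebras of functions.

\begin{proposition} \label{pr:obst}
Let $P$ be a probability measure. Let $E\subset L^4(P)$ be a linear space of zero-mean
functions that satisfies (\ref{eq:rep}), and is dense among the zero-mean functions of
$L^2(P)$.
\begin{enumerate}
\item[(i)] If $E$ is a Banach space, continuously embedded in $L^2(P)$, then
$E\subset L^\infty(P)$.
\item[(ii)] If $E$ contains a non-zero Gaussian variable, such as the score of a Gaussian
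location family, then it has no such Banach structure. Moreover it contains a $v$ such that,
for every $t\neq0$, the measure $(1+tv)P$ is not positive and the measure $e^{tv}P$ is not
finite.
\end{enumerate}
\end{proposition}

\begin{proof}
By density, $g=uv-\EP uv$ in (\ref{eq:rep}). So $\R\oplus E$ is an algebra. In case (i),
multiplication by a fixed element has a closed graph, since convergence in norm implies
convergence in probability. The closed graph and uniform boundedness theorems give
$\|uv\|\le C\|u\|\|v\|$. So $\|u\|_{L^{2n}(P)}=\|u^n\|_{L^2(P)}^{1/n}$ is bounded in $n$, which
proves (i). In (ii), the Gaussian variable $u$ is unbounded, and we can take $v=u^3$.
\end{proof}

In case (ii), no mixture or exponential line leaves $P$ in the direction $v$. Neither
representation can therefore be a chart.

\section{Manifolds of smooth densities on $\R^d$} \label{se:smooth}

From now on $B=\R^d$, $\mu$ is Lebesgue measure, $w(x)=(1+|x|^2)^{1/2}$ and $k=\infty$. Then
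$\bG=\OM$. We write $M_d$ and $N_d$ for the two manifolds, and identify their members with
their densities. The set $N_d$ is that of (\ref{eq:Nd}). It contains the manifold of smooth
densities of \cite{newt18} built on any reference measure in $N_d$, and (C) shows that the
inclusion is smooth.

\begin{lemma} \label{le:auto}
Let $K$ be a positive linear map from the linear span of $M_d$ to that of $M_{d'}$, which
takes bounded subsets of $M_d$ to bounded subsets of $M_{d'}$.
\begin{enumerate}
\item[(i)] As $p$ and $u$ range over bounded subsets of $M_d$ and $\OM$, the ratio $K(up)/Kp$
ranges over a bounded subset of $\OM$. This holds uniformly over any family of maps $K$ that
satisfies the hypothesis uniformly.
\item[(ii)] $K:M_d\to M_{d'}$ is smooth.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $u=(1+u+u^2)-(1+u^2)$, we may suppose in (i) that $u\ge1/2$. Then $\log u$ is bounded in
$\OM$, and $u\le nw^n$ for some $n$. So $up$ ranges over a bounded subset of $M_d$. Choose $C$
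and $\gamma$ such that $up\le C\exp(-2w^\gamma)$. Considering separately the sets $\{w\le R\}$
and $\{w>R\}$, we see that
\begin{equation}
up\le nR^np+C\exp(-R^\gamma)\exp(-w^\gamma)\quad\text{for every }R\ge1. \label{eq:split}
\end{equation}
By hypothesis, $K\exp(-w^\gamma)$ is a bounded function, and $Kp\ge\exp(-mw^m)$ for some $m$.
Apply $K$ to (\ref{eq:split}), evaluate at a point $y$, and choose $R^\gamma=mw(y)^m$. This
shows that the family $K(up)/Kp$ is moderate. Its logarithms, $\log K(up)-\log Kp$, are
bounded in $\OM$ by hypothesis. Part (i) follows from Lemma \ref{le:calc}(iii), with $f=\exp$.

Let $p_t$ be a smooth curve in $M_d$. Locally in $t$, we have $\partial_t^ip_t=u_{i,t}p_t$
with $u_{i,t}$ bounded in $\OM$, and $|\partial_t^ip_t|\le C_i\exp(-w^\gamma)$ for some
$\gamma>0$. So, for small $\delta$,
\[
|\partial_t^ip_{t+\delta}-\partial_t^ip_t-\delta\,\partial_t^{i+1}p_t|
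 \le C_{i+2}\,\delta^2\exp(-w^\gamma).
\]
Since $K$ is positive, $t\mapsto Kp_t(y)$ is smooth, with derivatives $K(u_{i,t}p_t)(y)$. For
$i\ge1$, $\partial_t^i\log Kp_t$ is a polynomial in the ratios $K(u_{l,t}p_t)/Kp_t$, $l\le i$.
Part (ii) follows from part (i), Lemma \ref{le:calc}(ii) and (C).
\end{proof}

We call a diffeomorphism of $\R^d$ {\em tempered} if its components, and those of its inverse,
belong to $\OM$.

\begin{theorem} \label{th:ops}
The following maps are well defined and smooth:
\begin{enumerate}
\item[(i)] the independent product, $N_d\times N_{d'}\to N_{d+d'}$;
\item[(ii)] the image under a fixed tempered diffeomorphism, $N_d\to N_d$;
\item[(iii)] marginalisation, $N_{d+d'}\to N_{d'}$, $p\mapsto\int p(x,\cdot)\,dx$;
\item[(iv)] conditioning, $N_{d+d'}\times\R^{d'}\to N_d$, $(p,y)\mapsto\nu(p(\cdot,y))$;
\item[(v)] convolution, $N_d\times N_d\to N_d$.
\end{enumerate}
\end{theorem}

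\begin{proof}
We have $\max\{w(x),w(y)\}\le w(x,y)\le2\max\{w(x),w(y)\}$. Parts (i) and (iv) therefore
follow from Lemma \ref{le:calc}(ii) and (C).

In (ii), let $S$ be the inverse diffeomorphism. A log-density $a$ is mapped to
$a\circ S+\log|\det DS|$. Each of $w$ and $w\circ S$ is bounded by a multiple of a power of
the other, and both $|\det DS|$ and its reciprocal belong to $\OM$. So $a\mapsto a\circ S$
preserves bounded sets and controlled sets, while $\log|\det DS|$ belongs to $\OM$ and is at
most $C+C\log w$. Once again (C) applies.

For (iii), let $p$ range over a bounded subset of $M_{d+d'}$, and let $q(y):=\int p(x,y)\,dx$.
For some $C$ and $\gamma$ we have $p(x,y)\le C\exp(-w(x)^\gamma-w(y)^\gamma)$, which gives a
uniform tail bound for $q$. Integration over $|x|\le1$ gives $q\ge\exp(-mw^m)$ for some $m$.
For any multi-index $\beta$ there is an $n$ such that $|\partial_y^\beta p|\le nw^np$.
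Integrating (\ref{eq:split}) over $x$, with $u=nw^n$, we obtain
\[
|\partial^\beta q(y)|\le nR^nq(y)+C'\exp(-R^\gamma)\quad\text{for every }R\ge1.
\]
The choice $R^\gamma=mw(y)^m$ shows that $\partial^\beta q/q$ is moderate. The derivatives of
$\log q$ are polynomials in these ratios. So $q$ ranges over a bounded subset of $M_{d'}$, and
Lemma \ref{le:auto} applies.

Convolution is the composition of (i), the change of variable $(x,y)\mapsto(x,x+y)$, and (iii).
\end{proof}

The decay condition in (\ref{eq:Nd}) is much stronger than is needed for the metric to be
finite. The next result shows that it is forced by these operations.

\begin{theorem} \label{th:max}
Let $X$ have a probability density $p$ on $\R^d$ with $\log p\in\OM$, and let $\zeta$ be an
independent standard Gaussian variable. Then $p\in N_d$ if and only if, for every $f\in\OM$,
the observation
\[
Y=f(X)+\zeta/w(X)
\]
has a density $q$ on $\R$ with $\log q\in\OM$.

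Consequently, suppose that $(\mathcal C_d,d\in\N)$ are classes of probability densities with
logarithms in $\OM$, that $\mathcal C_1$ contains the standard Gaussian density, and that the
classes are closed under operations (i)--(iii) of Theorem \ref{th:ops}. Then
$\mathcal C_d\subset N_d$ for all $d$.
\end{theorem}

\begin{proof}
The map $(x,z)\mapsto(x,f(x)+z/w(x))$ is a tempered diffeomorphism. So the law of $Y$ is
obtained from $p$ and the standard Gaussian density by operations (i)--(iii). This proves the
``only if'' statement, and shows that the final assertion follows from the ``if'' statement.

Suppose that $p\notin N_d$, and let $H_X(r):=\bP(|X|\ge r)$. For some $n$, $\log p$ varies by
at most $1$ on the ball with centre $x$ and radius $1/(nw(x)^n)$. Hence
$p(x)\le Cw(x)^{nd}H_X(|x|-1)$. Since $p\notin N_d$, there must be, for each $j\in\N$,
arbitrarily large $r$ with $H_X(r)\ge\exp(-r^{1/j})$. We can therefore choose $r_1\ge2$ and
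$r_{j+1}\ge r_j+2$ recursively so that, with $y_j:=r_j^{1/j}$,
\[
H_X(r_j)\ge e^{-y_j},\qquad y_{j+1}\ge2y_j,\qquad H_X(r_{j+1}-1)\le e^{-y_j^2}.
\]
Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on
$[0,\infty)$. Set $y_0:=0$, and
\[
f(x):=\sum_{j\ge1}(y_j-y_{j-1})\chi(|x|-r_j).
\]
Since $y_j\le r_j$, we have $f\in\OM$. Moreover $f\ge y_j$ on $\{|x|\ge r_j\}$, and $f\le y_j$
on $\{|x|\le r_{j+1}-1\}$.

Let $H_Y(y):=\bP(Y>y)$ and $\delta_j:=y_j/(r_j-1)\le2y_j^{1-j}$. The event
$\{|X|\ge r_j,\ \zeta>0\}$ shows that $H_Y(y_j)\ge\half e^{-y_j}$. Splitting the range of $|X|$
at $r_j-1$ and $r_{j+1}-1$, we find that
\[
H_Y(y_j+\delta_j)\le\bP(\zeta>y_j/2)+\bP(\zeta>y_j)+H_X(r_{j+1}-1)\le3e^{-y_j^2/8}.
\]
So $H_Y(y_j)/H_Y(y_j+\delta_j)\to\infty$. If $\log q$ belonged to $\OM$ then, for large $j$, it
would vary by at most $1$ on $[y_j,y_j+2\delta_j]$. Comparing the integrals of $q$ over the two
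halves of this interval would give $H_Y(y_j)\le(1+e)H_Y(y_j+\delta_j)$, which is a
contradiction.
\end{proof}

\section{Nonlinear filtering} \label{se:filter}

Consider a signal $X$ in $\R^d$ and an observation process $Y$ in $\R^{d'}$ satisfying
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dV_t,\qquad dY_t=h(X_t)\,dt+dW_t,\quad Y_0=0,
\]
where $X_0$ and the standard Brownian motions $V$ and $W$ are independent. Let
$A:=\sigma\sigma^\top$. We assume that the components of $b$, $\sigma$ and $h$ belong to $\OM$
and that, for some $n_0\in\N$,
\begin{equation}
x\cdot b(x)\le n_0w^2\quad\text{and}\quad(n_0w^{n_0})^{-1}I\le A\le n_0w^{2-1/n_0}I.
\label{eq:F}
\end{equation}
Let $\cl:=\half A:D^2+b\cdot\nabla$ be the generator of $X$, and let $\ca$ be its formal
adjoint, the Fokker-Planck operator. The signal does not explode, since $\cl w^2\le Cw^2$. The
function $e^{-a}\ca e^a$ is a polynomial in the derivatives of $a$, with coefficients in $\OM$.
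So $\ca p/p$ is the score of a smooth vector field on $M_d$. This is tangent to $N_d$, because
$\int\ca p\,dx=0$.

Fix $0<T<\infty$. For a continuous path $y:[0,T]\to\R^{d'}$ with $y_0=0$, and a finite initial
measure $P$, define a (possibly infinite) measure $K_t^yP$ by
\begin{align*}
\int f\,dK_t^yP&:=\bE_P\big[f(X_t)\,e^{y_t\cdot h(X_t)}Z_t^y\big],\qquad f\ge0,\\
Z_t^y&:=\exp\Big(-\int_0^ty_s\cdot dh(X_s)-\half\int_0^t|h(X_s)|^2ds\Big).
\end{align*}
Here $\bE_P$ is integration over the signal started from $P$, and we use a version of the
It\^o integral that is jointly measurable in $y$. This is Clark's pathwise form of the
un-normalised filter \cite{clar}. If $y$ is a Brownian motion independent of $X$, integration
by parts gives
\begin{equation}
e^{y_t\cdot h(X_t)}Z_t^y=\exp\Big(\int_0^th(X_s)\cdot dy_s-\half\int_0^t|h(X_s)|^2ds\Big).
\label{eq:cm}
\end{equation}
By the Cameron-Martin theorem, this is the density, with respect to Wiener measure, of the law
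of $(Y_s,s\le t)$ given $X$. So the law of $Y$ is absolutely continuous with respect to Wiener
measure. By Bayes' rule, if $X_0$ has law $P$ then $\nu(K_t^YP)$ is almost surely the
conditional law of $X_t$ given $(Y_s,s\le t)$. This is the Kallianpur-Striebel formula
\cite{kast}.

\begin{theorem} \label{th:filter}
Suppose that $b$, $\sigma$ and $h$ have components in $\OM$, and that (\ref{eq:F}) holds. There
is a set of paths $\cy$, of full Wiener measure and independent of the prior, such that (i) and
(ii) below hold for every $y\in\cy$.
\begin{enumerate}
\item[(i)] For every $t\in[0,T]$, $K_t^y$ is a smooth map from $M_d$ to itself. The filter
$\nu\circ K_t^y$ is thus a smooth map from $N_d$ to itself.
\item[(ii)] Let $P\in M_d$ and $P_t:=K_t^yP$. The path $P_t$ is H\"older continuous, in the
sense that the quotients $(\phi(P_t)-\phi(P_s))/|t-s|^{1/3}$ are bounded in $\OM$. The
log-densities $a_t:=\ell(P_t)$ satisfy the Zakai equation in the form
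\begin{equation}
a_t=a_0+\int_0^t\big(e^{-a_s}\ca e^{a_s}-\half|h|^2\big)\,ds+y_t\cdot h, \label{eq:zak}
\end{equation}
where the integral is a Riemann integral in $\OM$.
\item[(iii)] If $h=0$ then $K_t:=K_t^y$ does not depend on $y$, and $(t,P)\mapsto K_tP$ is a
smooth semiflow $[0,\infty)\times N_d\to N_d$. It is generated by the vector field with score
$\ca p/p$.
\end{enumerate}
\end{theorem}

The proof rests on a local a priori estimate for equations of the form
\begin{equation}
\partial_tv=L_tv:=\half A:D^2v+\beta_t\cdot\nabla v+c_tv. \label{eq:pde}
\end{equation}
A {\em weak solution} is a family of measures $v_t$, with locally bounded masses, such that
$v_t(f)=v_0(f)+\int_0^tv_s(L_s^*f)\,ds$ for all $t$ and all $f\in C_c^\infty$. We write $B(x,R)$
for a Euclidean ball, and begin by recalling interior regularity in the form needed.

\begin{lemma} \label{le:reg}
For each $j\in\N_0$ there are $m$ and $C$, depending only on $j$ and $d$, with the following
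property. Let $v$ be a weak solution of (\ref{eq:pde}) on $[0,\tau]\times B(0,1)$, where
$0<\tau\le1$, and let $v_0$ have a smooth density. Suppose that all spatial derivatives of the
coefficients are jointly continuous, and that $A-I$, $\beta_t$ and $c_t$ have norms at most $1/2$
in $C^m(B(0,1))$. Then $v$ has a density whose spatial derivatives are all jointly continuous,
and
\[
|D^jv_\tau(0)|\le C\Big(\sup_{t\le\tau}v_t(B(0,1))+1_{\{\tau<1\}}\|v_0\|_{C^m(B(0,1))}\Big).
\]
\end{lemma}

\begin{proof}
We use the standard $L^2$ theory of uniformly parabolic equations on $\R^d$ whose coefficients
are measurable in time and have bounded spatial derivatives. (See, for example, the
deterministic case, with $p=2$, of section 5 in \cite{kryl}.) For any integer $l$, an initial
value in $H^l$ and a source in $L^2([0,\tau];H^{l-1})$ determine a unique solution in
$L^2([0,\tau];H^{l+1})$. This solution belongs to $C([0,\tau];H^l)$. Both of its norms are
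bounded by those of the data, with a constant depending only on $l$, $d$, the ellipticity, and
bounds on finitely many derivatives of the coefficients.

Finite measures belong to $H^{-d}$. Suppose that $v$ is locally in $L^2([0,\tau];H^l)$, and let
$\chi$ be a smooth cut-off function. Extend the coefficients by cutting off $A-I$, $\beta$ and
$c$ outside the support of $\chi$. The commutator of $\partial_t-L_t$ with $\chi$ is a spatial
operator of order one, and so $\chi v$ solves an equation on $\R^d$ with a source in
$L^2([0,\tau];H^{l-1})$. Existence at index $l$, and uniqueness at index $l-1$, place $\chi v$ in
$L^2([0,\tau];H^{l+1})\cap C([0,\tau];H^l)$. We iterate from $l=-d$, using nested cut-off
functions. Sobolev embedding gives the estimate at $l=j+d$, and further iteration gives the
smoothness. If $\tau=1$ we use cut-off functions that also vanish near $t=0$, and the initial
value does not enter the estimate.
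\end{proof}

\begin{proposition} \label{pr:apriori}
Let $A$ be as in (\ref{eq:F}). Suppose that $c_t$ and the components of $\beta_t$ are continuous
maps from $[0,T]$ to $\OM$. Let $v$ range over a family of non-negative weak solutions of
(\ref{eq:pde}) on $[0,T]\times\R^d$. Suppose that the initial log-densities are bounded in $\OM$
and that, for some $n$,
\begin{equation}
v_t(B(x,1))\le\exp(nw(x)^n)\quad\text{for all }v,\ t\text{ and }x. \label{eq:mass}
\end{equation}
Then the measures $v_t$ have positive smooth densities, and the functions $\log v_t$ form a
bounded subset of $\OM$.
\end{proposition}

\begin{proof}
Fix $x\in\R^d$. The symbol $\Lambda$ stands for a quantity $Cw(x)^C$, where $C\ge1$ may change
from one occurrence to the next, and may depend on the order of differentiation, but not on $x$,
$t$, $R$ or $v$. Since $w\le2w(x)$ on $B(x,1)$, moderate families are bounded there by $\Lambda$.

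{\em Step 1: an upper bound.} Let $0<R\le1$, $S:=A(x)^{1/2}$ and $r:=R^2/\Lambda$. The norms of
$S$ and $S^{-1}$ are at most $\Lambda$. Given $t$, let $t_0:=\max\{t-r^2,0\}$, and make the change
of variables $(s,z)\mapsto(t_0+r^2s,\,x+rSz)$. The coefficients become $S^{-1}AS^{-1}$,
$rS^{-1}\beta$ and $r^2c$. If the $\Lambda$ in the definition of $r$ is large enough, these satisfy
the hypotheses of Lemma \ref{le:reg}, and $r\|S\|\le R$. So $v$ has a smooth density. By the
equation, each of its spatial derivatives is continuously differentiable in $t$. Since
$r^2\le R^3$, the lemma gives
\begin{equation}
|D^jv_t(x)|\le\frac{\Lambda}{R^{2(d+j)}}\Big(\sup_{s}v_s(B(x,R))
 +1_{\{t<R^3\}}\|v_0\|_{C^m(B(x,R))}\Big), \label{eq:loc}
\end{equation}
where the supremum is over $s\ge0$ with $t-R^3\le s\le t$. Taking $j=0$ and $R=1$, and using
(\ref{eq:mass}), we obtain $v_t(x)\le e^\Lambda$.

{\em Step 2: a lower bound.} Let $\eta(z):=1-|z-x|^2/R^2$ on $B(x,R)$, and write
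$|\cdot|_A$ for the norm defined by $A$. Since $|\nabla\eta|^2=4(1-\eta)/R^2$, there is a
$\Lambda_1$, of the same form as $\Lambda$, such that
\begin{align*}
L_t\eta^2&=|\nabla\eta|_A^2+\eta\,(A:D^2\eta+2\beta_t\cdot\nabla\eta+c_t\eta)\\
 &\ge R^{-2}(\Lambda_1^{-1}-\Lambda_1\eta)\ge-\Lambda_1^3R^{-2}\eta^2.
\end{align*}
So $\exp(-\Lambda_1^3R^{-2}t)\,\eta^2$ is a subsolution that vanishes on the boundary of the ball.
By the maximum principle,
\begin{equation}
v_t(x)\ge\exp\big(-\Lambda_1^3R^{-2}(t-s)\big)\inf_{B(x,R)}v_s,\quad0\le s\le t\le T.
\label{eq:bar}
\end{equation}
Taking $s=0$ and $R=1$, we obtain $v_t(x)\ge e^{-\Lambda}$. Thus $\xi:=\log v$ is well defined and
moderate.

{\em Step 3: the gradient.} We work on $[0,T]\times B(x,1)$, and take $R=1$ in $\eta$. Let
$\Gamma:=1+|\nabla\xi|^2$ and
\[
\cp:=\partial_t-\half A:D^2-(A\nabla\xi+\beta)\cdot\nabla.
\]
Equation (\ref{eq:pde}) gives $\cp\xi=c-\half|\nabla\xi|_A^2$, and
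\[
\cp\partial_i\xi=\half\partial_iA:D^2\xi+\half\nabla\xi\cdot(\partial_iA)\nabla\xi
 +\partial_i\beta\cdot\nabla\xi+\partial_ic.
\]
Therefore
\begin{align*}
\cp\Gamma&=2\sum_i\partial_i\xi\,\cp\partial_i\xi-\sum_i|\nabla\partial_i\xi|_A^2\\
 &\le\Lambda\Gamma^{1/2}|D^2\xi|+\Lambda\Gamma^{3/2}-\Lambda^{-1}|D^2\xi|^2\le\Lambda\Gamma^{3/2}.
\end{align*}
Let $\epsilon:=1/(4+\sup|\xi|)$, the supremum being over the cylinder. Then
$1/\Lambda\le\epsilon\le1/4$. The function $H:=\log(\eta^2\Gamma)+\epsilon\xi$ attains its maximum
at a point where $\eta>0$. We claim that $\eta^2\Gamma\le\Lambda$ at that point.

If the point lies on $\{t=0\}$, the claim follows from the hypothesis on $v_0$. Otherwise
$\nabla H=0$ and $\cp H\ge0$ there. The first of these relations gives
$\nabla\log\Gamma=-2\nabla\log\eta-\epsilon\nabla\xi$, and so
\[
\cp\log\Gamma=\Gamma^{-1}\cp\Gamma+\half|\nabla\log\Gamma|_A^2
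 \le\Lambda\Gamma^{1/2}+\Lambda\eta^{-2}+\epsilon^2|\nabla\xi|_A^2.
\]
Since $\cp\log\eta\le\Lambda(\eta^{-2}+\eta^{-1}\Gamma^{1/2})$, the second gives
\[
(\epsilon/2-\epsilon^2)|\nabla\xi|_A^2\le\Lambda(\eta^{-2}+\eta^{-1}\Gamma^{1/2}).
\]
Now $\epsilon/2-\epsilon^2\ge\epsilon/4$ and $A\ge\Lambda^{-1}I$. So
$\eta^2\Gamma\le\Lambda(1+\eta\Gamma^{1/2})$, which proves the claim. Since $|\epsilon\xi|\le1$ and
$\eta(x)=1$, it follows that $\Gamma(t,x)\le\Lambda$ for all $t$. Thus $\nabla\xi$ is moderate.

{\em Step 4: higher derivatives.} By Step 3, we can choose $R=1/\Lambda\le\Lambda_1^{-3}$ so small
that each $\xi_s$ varies by at most $1$ on $B(x,R)$. For $s\ge0$ with $t-R^3\le s\le t$,
(\ref{eq:bar}) then gives
\[
\sup_{B(x,R)}v_s\le e\inf_{B(x,R)}v_s\le e^2v_t(x).
\]
Furthermore $\|v_0\|_{C^m(B(x,R))}\le\Lambda\sup_{B(x,R)}v_0$. Substituting these bounds in
(\ref{eq:loc}), we obtain $|D^jv_t(x)|\le\Lambda v_t(x)$. The derivatives of $\xi$ are polynomials
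in the ratios $D^jv/v$, and so each of them is moderate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:filter}]
{\em The set $\cy$.} Let $Q_j$ be the measure with density $\exp(-w^{1/j})$, and choose
$0<\delta<\min\{1/j,1/n_0\}$. By (\ref{eq:F}), there is a $\kappa\ge0$ such that
\[
\cl w^\delta+\half|\nabla w^\delta|_A^2\le\kappa w^\delta.
\]
By It\^o's formula and Fatou's lemma, $\exp(e^{-\kappa t}w(X_t)^\delta)$ is a supermartingale for
each initial point. Since $\exp(w^\delta)$ is $Q_j$-integrable,
$\bE_{Q_j}\exp(w(X_t)^{\gamma_j})$ is bounded on $[0,T]$, where $\gamma_j:=\delta/2$. The
expression (\ref{eq:cm}) has mean one under Wiener measure. So, by Tonelli's theorem, almost
every $y$ satisfies
\begin{equation}
\int_0^T\!\!\int\exp(w^{\gamma_j})\,dK_t^yQ_j\,dt<\infty\quad\text{for all }j\in\N. \label{eq:mom}
\end{equation}
Let $\cy$ comprise the paths that satisfy (\ref{eq:mom}) and are H\"older continuous with exponent
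$1/3$. Fix $y\in\cy$, and let $P$ range over a bounded subset of $M_d$. Then $P\le e^jQ_j$ for some
$j$. So, for this $j$, the integral in (\ref{eq:mom}) remains uniformly bounded when $Q_j$ is
replaced by $P$.

{\em The weak equation.} Let $g_t:=y_t\cdot h$ and $v_t:=e^{-g_t}K_t^yP$, so that
$v_t(f)=\bE_P[f(X_t)Z_t^y]$. The operator
\[
L_tv:=e^{-g_t}(\ca-\half|h|^2)(e^{g_t}v)
\]
has the form (\ref{eq:pde}), where $\beta_t$ and $c_t$ are polynomials in $y_t$ with coefficients in
$\OM$. Its formal adjoint is
\[
L_t^*f=\cl f-A\nabla g_t\cdot\nabla f+\big(\half|\nabla g_t|_A^2-\cl g_t-\half|h|^2\big)f.
\]
For non-negative $f\in C_c^\infty$, It\^o's formula shows that
\[
f(X_t)Z_t^y-\int_0^t(L_s^*f)(X_s)Z_s^y\,ds
\]
is a local martingale. It becomes a martingale when stopped at the exit time $\tau_R$ of $X$ from a
ball $B(0,R)$ that contains the support of $f$. Hence
\[
\bE_P\big[f(X_t)Z_t^y;\,t<\tau_R\big]=\int f\,dP
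 +\int_0^t\bE_P\big[(L_s^*f)(X_s)Z_s^y;\,s<\tau_R\big]\,ds.
\]
By (\ref{eq:mom}), and in the notation of the previous proof,
$\int_0^Tv_s(B(x,2))\,ds\le e^\Lambda$. So we can let $R\to\infty$, using monotone convergence on the
left and dominated convergence on the right. In the resulting identity, take $f$ to be a translate
of a fixed cut-off function, equal to $1$ on $B(x,1)$ and supported in $B(x,2)$. This gives
(\ref{eq:mass}). Every test function is a difference of non-negative ones, and so $v$ is a weak
solution. Proposition \ref{pr:apriori} now shows that the functions $a_t:=\log v_t+g_t$ are bounded
in $\OM$.

{\em The tail bound, and part (i).} We have
$\partial_t\log v_t=e^{-a_t}\ca e^{a_t}-\half|h|^2$, which is bounded in $\OM$. So (\ref{eq:zak})
holds pointwise, together with all its spatial derivatives, and the quotients
$(a_t-a_s)/|t-s|^{1/3}$ are bounded in $\OM$. Given $(t,x)$, it follows that $a_s(z)\ge a_t(x)-1$ for
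all $(s,z)$ in a subset of $[0,T]\times B(x,1)$ of Lebesgue measure at least $1/\Lambda$. On this
subset $w(z)\ge w(x)/2$. So (\ref{eq:mom}) gives
\[
\exp a_t(x)\le\Lambda\exp\big(-(w(x)/2)^{\gamma_j}\big).
\]
The functions $a_t$ therefore form a controlled set. We have shown that $K_t^y$ maps bounded subsets
of $M_d$ to bounded subsets, uniformly in $t\in[0,T]$. Since it is positive and linear, part (i)
follows from Lemma \ref{le:auto}.

{\em Part (ii).} We can write
\[
\phi(P_t)-\phi(P_s)=(a_t-a_s)\int_0^1\partial_zF\big(w,(1-r)a_s+ra_t\big)\,dr.
\]
The convex hull of a controlled set is controlled. By the proof of Proposition \ref{pr:chart}, the
integral is therefore bounded in $\OM$, and the H\"older bound follows. The integrand in
(\ref{eq:zak}) is a polynomial in the derivatives of $a_s$, and so it too is H\"older continuous in
$\OM$. Its Riemann integral exists by completeness, and agrees with the pointwise integral.

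{\em Part (iii).} When $h=0$, $K_tP$ is the law of $X_t$, and the semigroup property follows from
the Markov property. Let $p_\tau$ be a smooth curve in $N_d$, and let
\[
f_{i,l}(t,\tau):=\ca^iK_t(\partial_\tau^lp_\tau).
\]
By the uniform statement in Lemma \ref{le:auto}(i), $f_{0,l}/f_{0,0}$ is bounded in $\OM$ on compact
sets of $(t,\tau)$. The same is true of $f_{i,l}/f_{0,0}$, by induction on $i$, because
$e^{-a}\ca(ue^a)$ is a polynomial in the derivatives of $u$ and $a$ with coefficients in $\OM$.

The Fokker-Planck equation gives $\partial_tf_{i,l}=f_{i+1,l}$. Since
$(\tau,x)\mapsto K_tp_\tau(x)$ is smooth, the proof of Lemma \ref{le:auto}(ii) gives
$\partial_\tau f_{i,l}=f_{i,l+1}$. All these functions are locally bounded. So, for each $x$,
$f_{0,0}$ is smooth in $(t,\tau)\in[0,T]\times\R$, and every partial derivative of $\log f_{0,0}$ in
$(t,\tau)$ is locally bounded in $\OM$. The horizon $T$ is arbitrary. By Lemma \ref{le:calc}(ii) and
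(C), $\tau\mapsto K_{t(\tau)}p_\tau$ is a smooth curve for every smooth function $t(\tau)\ge0$.
Finally, (\ref{eq:zak}) identifies the generator.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] The theorem covers the linear filter with non-degenerate signal noise, the cubic sensor
($b=0$, $\sigma=1$, $h=x^3$), and super-linear drifts such as $b=x-x^3$. The sensor can be any
polynomial map, and the prior can be any member of $N_d$.
\item[(ii)] The exponent $2-1/n_0$ in (\ref{eq:F}) cannot be replaced by $2$. If $d=1$, $\sigma=w$
and $b=x/2$, then $X_t=\sinh(\sinh^{-1}X_0+V_t)$. For $t>0$ this has no stretched-exponential
moment, and so its law is not in $N_1$.
\item[(iii)] Nor can the lower bound on $A$ simply be omitted. If $\sigma=0$ and $b=-x^3$, then the
law of $X_t$ has compact support for $t>0$.
\end{enumerate}
\end{remark}

\section{Concluding Remarks}

The positive lower bound on the densities in \cite{newt18} is not needed for the Fisher-Rao metric,
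for the $\alpha$-covariant derivatives and their curvatures, or for the smoothness of likelihood
functions and the Kullback-Leibler divergence. All of these persist when bounded derivatives are
replaced by moderate ones, provided that the densities satisfy (\ref{eq:U}) and the logarithm is
replaced by the chart (\ref{eq:phi}). On $\R^d$, the result is a single manifold that contains every
non-degenerate Gaussian measure. It is preserved by the filters of section \ref{se:filter}, without
any confinement of the signal, and so can serve as a common ambient space for those filters and for
finite-dimensional approximations, such as those of \cite{bhlg}, whose densities satisfy
(\ref{eq:Nd}).

We have not treated hypoelliptic signals or correlated noise, and Theorem \ref{th:filter} makes no
claim about regularity with respect to the observation path. These questions remain open on $N_d$.

\end{document}
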